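\documentclass[10pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}

\title{Fokker-Planck equations for which every input with nonlocal action is optimal for some running cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

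\begin{document}
\maketitle

\begin{abstract}
We study the problem $(P)$ of minimizing an expected running cost for a Fokker-Planck equation in $\R^d$, $d\geq 3$, driven by a bounded, time-independent input with nonlocal action. An initial density is called universal if every admissible input is the unique optimal control for some running cost $G(t,x)\geq 0$. For the linear equation, the universal densities contain a set which is open and dense for the $L^{4d}$ distance. For the nonlinear equation with a $C^3$ diffusion function and a $C^2$ mobility that is positive at zero, there is a nonempty open set of universal densities of small amplitude. Hence Ani\c{t}a's optimality conditions for $(P)$ cannot be completed by a bang-bang principle or a regularity theorem. For the linear equation and the same dense set, $G$ can be chosen so that, in addition, every sufficiently fine backward Euler approximation of $(P)$ has a unique optimal control, which is bang-bang. The weak* convergence of these controls therefore cannot be improved to strong convergence.
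\end{abstract}

\section{Formulation of the problem}

Let $d\geq 3$ and let $T,R,R_0,M_0$ be positive constants. Our subject is the problem
$$\underset{\zeta\in\cM}{\text{Minimize}}\quad I(\zeta)=\int_0^T\!\!\int_{\R^d}G(t,x)\rho^\zeta(t,x)\,dx\,dt,\leqno({\bf P})$$
in which
$$\cM=\{\zeta\in L^\infty(\R^d);\ 0\leq\zeta\leq M_0\text{ a.e.},\ \zeta=0\text{ a.e. outside }B(0;R_0)\}$$
and $\rho^\zeta$ solves
\begin{equation}\label{fp}
\partial_t\rho=\Delta\beta(\rho)+\nabla\cdot(b^*(\rho)\nabla V_\zeta),\qquad \rho(0)=\rho_0,\qquad V_\zeta=\mathcal G_R*\zeta .
\end{equation}
Here $b^*(r)=rb(r)$, and the kernel $\mathcal G_R\in C_0^2(\R^d)$ is positive in $B(0;R)$ and zero elsewhere. The input $\zeta$ is a fixed population that repels a diffusing population of density $\rho$. We work under the hypotheses of \cite{A1}:
\begin{itemize}
\item[{\bf (H1)}] $\beta\in C^2(\R)$, $\beta(0)=0$, $0<\gamma_0\leq\beta'\leq\gamma_1$, and $\beta(r)/r$ is of class $C^2$;
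\item[{\bf (H2)}] $b\in C^1(\R)$ is bounded, $b\geq0$ on $[0,\infty)$, and $b^*$ is Lipschitz;
\item[{\bf (H3)}] $\rho_0$ belongs to the set $\mathcal P$ of bounded probability densities on $\R^d$;
\item[{\bf (H4)}] $G\in C_b([0,T]\times\R^d)\cap L^2((0,T)\times\R^d)$ and $G\geq0$.
\end{itemize}
For $h=T/N$ small, the backward Euler scheme
\begin{equation}\label{euler}
\rho^i-h\Delta\beta(\rho^i)-h\nabla\cdot(b^*(\rho^i)\nabla V_\zeta)=\rho^{i-1},\qquad i=1,\dots,N,\qquad\rho^0=\rho_0,
\end{equation}
has a unique solution in $L^1$. Put $\rho_h^\zeta(t)=\rho^i$ for $t\in((i-1)h,ih]$. The mild solution $\rho^\zeta\in C([0,T];L^1)$ is the limit of $\rho_h^\zeta$. It is bounded and satisfies (\ref{fp}) in distributions; see \cite[Section 2]{A1} for these facts. We denote by $(\tilde P_h)$ the problem obtained from $(P)$ by writing $\rho_h^\zeta$ in place of $\rho^\zeta$.

Problem $(P)$ is due to Ani\c{t}a \cite{A1}, who also allows a terminal cost and a convex cost of the input. Both are zero here. She proved that an optimal control $\zeta^*$ exists and that it equals $0$ or $M_0$ wherever a switching function is nonzero \cite[Theorems 3.3 and 5.4, Remark 5.1]{A1}. She also proved that the weak* accumulation points of the optimal controls of $(\tilde P_h)$ are optimal for $(P)$. The convergence becomes strong if the penalty $\frac12\|\zeta-\zeta^*\|_{L^2}^2$ is added to the discrete cost \cite[Theorems 6.1 and 5.3]{A1}.

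Two improvements suggest themselves. Since the cost is linear in $\rho$ and the drift is linear in $\zeta$, one may expect optimal controls to be bang-bang, or at least to have some structure. One may also hope to drop the penalty, which involves the unknown $\zeta^*$, when the optimal control is unique. We show that neither improvement is possible.

\begin{definition}
A density $\rho_0\in\mathcal P$ is \emph{universal} if for every $\zeta^*\in\cM$ there are a function $G$ satisfying (H4) and constants $c,C>0$ such that
\begin{equation}\label{growth}
c\|V_\zeta-V_{\zeta^*}\|_{L^2}^2\leq I(\zeta)-I(\zeta^*)\leq C\|V_\zeta-V_{\zeta^*}\|_{L^2}^2,\qquad\forall\zeta\in\cM .
\end{equation}
\end{definition}

The map $\zeta\mapsto V_\zeta$ is injective, because the Fourier transform of $\mathcal G_R$ is analytic and not identically zero. So (\ref{growth}) makes $\zeta^*$ the unique optimal control. It also shows that the first variation of $I$ at $\zeta^*$ vanishes in every admissible direction. With a tracking cost $\|\rho-\rho^{\zeta^*}\|^2$ it would be trivial to make $\zeta^*$ optimal. The point is that $I$ is an expected value, linear in $\rho$.

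We prove three results, for arbitrary $T,R_0,M_0$ and an arbitrary kernel $\mathcal G_R$.
\begin{itemize}
\item For the linear equation, $\beta(r)=r$ and $b\equiv1$, the universal densities contain an $L^{4d}$-open and dense subset $\cU$ of $\mathcal P$ (Theorem \ref{thm:lin}).
\item For the linear equation, $\rho_0\in\cU$ and any $\zeta^*$, the cost can be chosen so that (\ref{growth}) holds and, for all small $h=T/N$, the optimal control of $(\tilde P_h)$ is unique and bang-bang (Theorem \ref{thm:euler}).
\item If $\beta\in C^3$, $b\in C^2$ and $b(0)>0$, the nonlinear equation has a nonempty set of universal densities of small amplitude, open in $H^2\cap W^{2,4d}$ (Theorem \ref{thm:nl}).
\end{itemize}

Later work on inputs with nonlocal action \cite{A2,AD} gives existence and first order conditions for other Fokker-Planck equations. Second order conditions for time-dependent controls are in \cite{AT}. Mazari \cite{Ma} proved the bang-bang property for a class of parabolic problems in which the control multiplies the state. Asking which controls are optimal for some cost goes back to Kalman \cite{Ka}, and \cite{BM} gives an answer of our type for discrete-time growth models. We know of no earlier result of this type for $(P)$.

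Several of our tools are borrowed. Time analyticity is used in inverse problems to extract many measurements from one well chosen or generic datum \cite{CY,KLLY,FK}. The continuation of a cut-off resolvent is standard in scattering theory \cite{DZ}. The convexity of the compliance with respect to the conductivity is classical \cite{CM}. Runge approximation produces solutions with independent gradients in \cite{BU,AC}, and Baire's theorem is applied to the cost to obtain bang-bang controls in \cite{BMN}.

Section 2 expands the cost to second order in the variable $a=e^{-V}$. Section 3 shows that, for a dense set of initial densities, running costs approximate both a uniformly convex functional of $a$ and the linear functionals of $a$, and deduces Theorem \ref{thm:lin}. Section 4 treats $(\tilde P_h)$, Section 5 the nonlinear equation, and Section 6 records what is left open.

Throughout, $p=4d$, $B=B(0;R+R_0)$, $D=B(0;R+R_0+1)$, and $\|\cdot\|_q$ is the $L^q$ norm. Note that $W^{2,p}(D)\subset C^{1,3/4}(\overline D)$.

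\section{The linear equation and the second order expansion of the cost}

In Sections 2--4 we take $\beta(r)=r$ and $b\equiv1$. Let
$$\cV=\{V\in W^{2,\infty}(\R^d);\ \operatorname{supp}V\subset\overline B,\ \|V\|_{W^{2,\infty}}\leq M_1\},$$
with $M_1$ so large that all the $V_\zeta$ belong to $\cV$. This set is convex, and compact in $C^1$. The map $\zeta\mapsto V_\zeta$ is continuous on the weak* compact set $\cM$. For $V,\tilde V\in\cV$ we always write
$$a=e^{-V},\qquad\tilde a=e^{-\tilde V},\qquad\alpha=\tilde a-a,\qquad W=\tilde V-V .$$
Constants are uniform over $\cV$. In particular,
\begin{equation}\label{aW}
c|W|\leq|\alpha|\leq C|W|,\qquad|\alpha+aW|\leq CaW^2 .
\end{equation}

Put $X=C^{1/2}(\overline B)$. Let $X_1$ be the space of real, bounded, $\frac12$-H\"older functions in $L^2(\R^d)$, and let $X_0$ consist of those that vanish outside $D$.

\begin{definition}
$\cY$ is the space of functions $F:\cV\to\C$, modulo constants, for which there is a continuous map $V\mapsto F'_V\in X$ such that
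$$r_F(V,\tilde V)=F(\tilde V)-F(V)-\int_BF'_V\,\alpha\,dx$$
is bounded by a constant times $\|\alpha\|_2^2$. We set
$$\|F\|=\sup_V\|F'_V\|_X+\sup_{V\neq\tilde V}\frac{|r_F(V,\tilde V)|}{\|\alpha\|_2^2},\qquad\text{and, for real $F$,}\quad\mu(F)=\inf_{V\neq\tilde V}\frac{r_F(V,\tilde V)}{\|\alpha\|_2^2}.$$
\end{definition}

Differentiation along the segments of $\cV$ shows that $F$ determines $F'_V$. The space $\cY$ is a Banach space, and $\mu(F_1)\geq\mu(F_2)-\|F_1-F_2\|$. We write $\mathcal L(X_j,\cY)$ for the complex Banach space of bounded real-linear maps from $X_j$ to $\cY$.

For a coefficient $c$ put $A_c(\lambda)u=\lambda cu-\nabla\cdot(c\nabla u)$; this is linear in $c$. Given $\varphi\in L^2\cap L^p$, $g\in X_1$ and $\lambda\in\C\setminus(-\infty,0]$, define
$$U=A_a(\lambda)^{-1}\varphi,\qquad\Psi=A_a(\lambda)^{-1}(ag),\qquad(\cR(\lambda)g)(V)=\int g\,aU\,dx .$$
Let $\tilde U$ correspond to $\tilde V$ and let $Z=\tilde U-U$. Finally, let $\Sigma=\{\lambda;\ |\arg(\lambda-1)|\leq3\pi/4\}$.

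\begin{lemma}\label{lem:res}
The function $F=\cR(\lambda)g$ belongs to $\cY$, and
\begin{equation}\label{jet}
F'_V=(g-\lambda\Psi)U-\nabla\Psi\cdot\nabla U,\qquad r_F(V,\tilde V)=\int_B\alpha\,[(g-\lambda\Psi)Z-\nabla\Psi\cdot\nabla Z]\,dx .
\end{equation}
The map $\lambda\mapsto\cR(\lambda)\in\mathcal L(X_1,\cY)$ is holomorphic. There is an integer $m\geq0$ such that $\|\cR(\lambda)\|\leq C|\lambda|^m(\|\varphi\|_2+\|\varphi\|_p)$ on $\Sigma$.
\end{lemma}

\begin{proof}
After multiplication by $e^{-\ii\arg\lambda/2}$, the form of $A_a(\lambda)$ is coercive on $H^1$, locally uniformly in $\lambda$ and uniformly on $\Sigma$. We have $-\Delta U+\nabla V\cdot\nabla U=\varphi/a-\lambda U$. Finitely many applications of the interior $W^{2,q}$ estimates therefore bound $U$ in $W^{2,p}(D)$, with polynomial growth on $\Sigma$. The same holds for $\Psi$.

Next, $A_{\tilde a}Z=-A_\alpha U$ gives
$$\|Z\|_{H^1}\leq C(1+|\lambda|)\|U\|_{C^1(\overline B)}\|\alpha\|_2 .$$
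Since also $A_aZ=-A_\alpha\tilde U$, we have $\int gaZ=\langle A_aZ,\Psi\rangle=-\int\alpha(\lambda\tilde U\Psi+\nabla\tilde U\cdot\nabla\Psi)$. Hence
\begin{equation}\label{diff}
F(\tilde V)-F(V)=\int g\alpha\tilde U+\int gaZ=\int_B\alpha\,[(g-\lambda\Psi)\tilde U-\nabla\Psi\cdot\nabla\tilde U] .
\end{equation}
This gives (\ref{jet}) and the bounds.

The functions $U,\Psi$ depend continuously on $V$ in $H^1$ and are bounded in $C^{1,3/4}(\overline B)$. They are thus continuous in $C^{1,1/2}(\overline B)$, and $V\mapsto F'_V$ is continuous. The quantities in (\ref{jet}) are holomorphic in $\lambda$, with locally uniform bounds, so Cauchy's estimates give holomorphy in norm.
\end{proof}

Let now $\varphi=\rho_0$. We write $\rho^V$ and $\rho_h^V$ for the solutions with potential $V\in\cV$, and put
$$(\cT(t)g)(V)=\int g\rho^V(t)\,dx,\qquad(\cT_h(t)g)(V)=\int g\rho_h^V(t)\,dx .$$

\begin{lemma}\label{lem:time}
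The map $\cT:(0,\infty)\to\mathcal L(X_1,\cY)$ is real analytic, and $\cT_h(t)\to\cT(t)$ in $\mathcal L(X_1,\cY)$ as $h\to0$, uniformly for $t\in[T/3,T]$.
\end{lemma}

\begin{proof}
The operator $L=-a^{-1}\nabla\cdot(a\nabla)$ is self-adjoint and nonnegative in $L^2(a\,dx)$, and its resolvent preserves $L^1$. The solution of (\ref{euler}) is $\rho^i=a(1+hL)^{-i}(\rho_0/a)$, and $\rho^V(t)=ae^{-tL}(\rho_0/a)$. Moreover, $(\lambda+L)^{-1}(\rho_0/a)=U$. So, for $h<1$ and $i=\lceil t/h\rceil\geq m+2$,
\begin{equation}\label{dunford}
\cT(t)=\frac1{2\pi\ii}\int_{\partial\Sigma}e^{\lambda t}\cR(\lambda)\,d\lambda,\qquad\cT_h(t)=\frac1{2\pi\ii}\int_{\partial\Sigma}(1-h\lambda)^{-i}\cR(\lambda)\,d\lambda .
\end{equation}
The first integral converges in norm for complex $t$ with $|\arg t|<\pi/4$, which proves analyticity. For $\lambda=1+se^{\pm3\pi\ii/4}$ we have $|1-h\lambda|\geq(1-h)(1+hs/\sqrt2)$. Thus $|1-h\lambda|^{-i}\leq C(1+s)^{-m-2}$ for $t\in[T/3,T]$ and small $h$, and dominated convergence applies.
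\end{proof}

For an open interval $J$ with compact closure in $(0,\infty)$, let $\cZ(\rho_0)$ be the closure in $\mathcal L(X_0,\cY)$ of the subspace
$$\Big\{\int\psi(t)\cT(t)\,dt;\ \psi\in C_0^\infty(J;\C),\ \int\psi\,dt=0\Big\}.$$

\begin{lemma}\label{lem:span}
The space $\cZ(\rho_0)$ does not depend on $J$. If a continuous linear functional $\Lambda$ on $\mathcal L(X_0,\cY)$ vanishes on $\cZ(\rho_0)$, then $\lambda\mapsto\lambda\,\Lambda\cR(\lambda)$ is a polynomial.
\end{lemma}

\begin{proof}
A functional $\Lambda$ vanishes on $\cZ(\rho_0)$ if and only if $\Lambda\cT$ is constant on $J$. By analyticity, this means that $\Lambda\cT$ equals a constant $c$ on $(0,\infty)$. The first assertion follows from the Hahn-Banach theorem.

Put $f(\lambda)=\Lambda\cR(\lambda)-c/\lambda$ and
$$u(t)=\frac1{2\pi\ii}\int_{\partial\Sigma}e^{\lambda t}\lambda^{-m-2}f(\lambda)\,d\lambda .$$
By (\ref{dunford}), $u^{(m+2)}=0$, so $u$ is a polynomial of degree at most $m+1$. By Fubini's theorem and Cauchy's formula, its Laplace transform is $\lambda^{-m-2}f(\lambda)$ for $\lambda>1$. Hence $f$ is a polynomial.
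\end{proof}

\section{Universal initial densities for the linear equation}

\begin{theorem}\label{thm:lin}
Let $\beta(r)=r$ and $b\equiv1$. There is a set $\cU\subset\mathcal P$, open and dense for the $L^p$ distance and independent of $T$, all of whose elements are universal.
\end{theorem}

The idea is to continue $\cR(k^2)$ to small $k$ with $\operatorname{Re}k<0$. There, an arbitrarily small oscillating tail of $\rho_0$ creates poles, and the residues belong to $\cZ(\rho_0)$ by Lemma \ref{lem:span}.

For $|\arg k|<\pi$ let
$$\Phi_k(x)=(2\pi)^{-d/2}(k/|x|)^{d/2-1}K_{d/2-1}(k|x|),$$
where $K_\nu$ is the modified Bessel function. For $\operatorname{Re}k>0$ this is the kernel of $(k^2-\Delta)^{-1}$. Let $\Phi_0$ be the Newtonian kernel. For functions $u$ on $D$ define
$$\Pi_V(k)u=u+\big(\Phi_k*A_{a-1}(k^2)u\big)\big|_D .$$
We state three lemmas and prove them at the end of the section.

\begin{lemma}\label{lem:cont}
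There is $k_0>0$ with the following properties, where $\Omega=\{|k|<k_0\}\setminus(-k_0,0]$. For $k\in\Omega\cup\{0\}$, the operator $\Pi_V(k)$ is invertible on $W^{2,p}(D)$. The formula
$$(\cN(k,\iota)g)(V)=\int_Dg\,a\,\Pi_V(k)^{-1}\iota\,dx$$
defines a bounded linear map $\cN(k,\cdot):W^{2,p}(D)\to\mathcal L(X_0,\cY)$, which is holomorphic in $k\in\Omega$ and continuous in norm at $k=0$. For $F=\cN(k,\iota)g$, (\ref{jet}) holds with
$$\lambda=k^2,\qquad U=\Pi_V(k)^{-1}\iota,\qquad\Psi=\Pi_V(k)^{-1}(\Phi_k*(ag)).$$
If $k\in\Omega$ and $\operatorname{Re}k>0$, then $\cR(k^2)=\cN(k,\Phi_k*\varphi)$ on $X_0$.
\end{lemma}

Since $\Pi_V(0)1=1$, the functional $F=\cN(0,1)g$ is linear in $a$:
\begin{equation}\label{linear}
F(V)=\int ga\,dx,\qquad F'_V=g|_{\overline B},\qquad r_F=0 .
\end{equation}

\begin{lemma}\label{lem:convex}
There are real homogeneous harmonic polynomials $H_1,\dots,H_n$ and functions $g_1,\dots,g_n\in X_0$ such that $F_*=\sum_{j=1}^n\cN(0,H_j)g_j$ satisfies $\mu(F_*)>0$.
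\end{lemma}

\begin{lemma}\label{lem:dense}
Let $H_0=1$. For each $\delta>0$ the set
$$\cU_\delta=\{\rho_0\in\mathcal P;\ \operatorname{dist}(\cN(0,H_j),\cZ(\rho_0))<\delta,\ j=0,\dots,n\}$$
is open and dense in $\mathcal P$ for the $L^p$ distance, and it contains an element of $H^2\cap W^{2,p}$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:lin}]
Write $\mu(F_*)=4c_0$. Let $E$ be a bounded linear extension operator from the real functions in $X$ to $X_0$. Choose $\delta>0$ such that
$$\delta\sum_{j=1}^n\|g_j\|\leq\min\{1,c_0/2\},\qquad\delta\|E\|\leq\frac14,\qquad2\delta\|E\|(\|F_*\|+1)\leq\frac{c_0}2,$$
and put $\cU=\cU_\delta$. Let $\rho_0\in\cU$ and $J=(T/3,2T/3)$. There are $\psi_j\in C_0^\infty(J)$ with
$$\Big\|\int\psi_j\cT\,dt-\cN(0,H_j)\Big\|<\delta,\qquad j=0,\dots,n.$$
We may take them real, since $\cT(t)$ and $\cN(0,H_j)$ have real values.

Let $\mathcal C$ be the Banach space of continuous maps $G:[0,T]\to X_0$ that vanish outside $J$. For $G\in\mathcal C$ put $F[G]=\int\cT(t)G(t)\,dt\in\cY$. This is the cost $\iint G\rho^V$, as a function of $V$.

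For $G_1=\sum_{j=1}^n\psi_jg_j$ we have $\|F[G_1]-F_*\|\leq\min\{1,c_0/2\}$. By (\ref{linear}), the operators
\begin{equation}\label{Theta}
\Theta_Vf=F[\psi_0Ef]'_V\qquad\text{satisfy}\qquad\|\Theta_V-\mathrm{Id}\|_{X\to X}\leq\frac14,
\end{equation}
and the remainder of $F[\psi_0Ef]$ is at most $\delta\|E\|\|f\|_X\|\alpha\|_2^2$ in absolute value.

Given $V^*=V_{\zeta^*}$, put
$$f=-\Theta_{V^*}^{-1}F[G_1]'_{V^*},\qquad G^0=G_1+\psi_0Ef .$$
Then $\|f\|_X\leq2(\|F_*\|+1)$, and therefore
\begin{equation}\label{G0}
F[G^0]'_{V^*}=0,\qquad\mu(F[G^0])\geq3c_0 .
\end{equation}
By (\ref{aW}), this is (\ref{growth}) for the cost $G^0$.

It remains to make the cost nonnegative. Fix a smooth $\vartheta>0$ equal to $1$ for $|x|\leq1$ and to $e^{-|x|}$ for $|x|\geq2$. Put $\vartheta_\ell=\vartheta(\cdot/\ell)$, so that $|\Delta\vartheta_\ell|\leq C\ell^{-2}\vartheta_\ell$. For large $\ell$ the function
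\begin{equation}\label{null}
G_\ell=\vartheta_\ell-(T-t)\Delta\vartheta_\ell
\end{equation}
satisfies (H4) and equals $1$ for $x\in D$. Since $\nabla\vartheta_\ell=0$ on $\overline B$, testing (\ref{fp}) with $(T-t)\vartheta_\ell$ gives $\iint G_\ell\rho^V=T\int\vartheta_\ell\rho_0$ for every $V$. So $G=G^0+\|G^0\|_\infty G_\ell$ satisfies (H4) and (\ref{growth}).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cont}]
As $d\geq3$, the Lax-Milgram lemma inverts $A_a(0)$ in the space
$$\dot H^1=\{u\in L^{2d/(d-2)};\ \nabla u\in L^2\},$$
for right sides $f_0+\nabla\cdot f_1$ with $f_0,f_1\in L^2$ supported in $\overline B$. The resolvent identity gives
\begin{equation}\label{inv0}
\Pi_V(0)^{-1}u=u-A_a(0)^{-1}A_{a-1}(0)u .
\end{equation}
This operator is bounded on $H^1(D)$ and, by interior regularity, on $W^{2,p}(D)$, uniformly in $V$.

Write $\Phi_k(x)=|x|^{2-d}\phi(k|x|)$. The expansion of $K_\nu$ at $0$ gives
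$$|\phi(z)-\phi(0)|+|z\phi'(z)|+|z^2\phi''(z)|\leq C|z|$$
for bounded $z$ with $|\arg z|<\pi$. Hence $\Phi_k-\Phi_0=O(|k|)$ in $W^{2,1}$ of any fixed ball. By Young's inequality, $\Pi_V(k)-\Pi_V(0)=O(|k|)$ as an operator on $H^1(D)$ and on $W^{2,p}(D)$. For small $k_0$, a Neumann series inverts $\Pi_V(k)$ on both spaces, uniformly in $V$ and holomorphically in $k\in\Omega$.

Let $\operatorname{Re}k>0$. The equation $A_a(k^2)U=\varphi$ implies $\Pi_V(k)U=\Phi_k*\varphi$ on $D$, and likewise for $\Psi$. This proves the last assertion. Every $\iota\in W^{2,p}(D)$ has the form $\Phi_k*\varphi$: apply $k^2-\Delta$ to a compactly supported extension of $\iota$. So (\ref{diff}) holds for every $\iota$ when $\operatorname{Re}k>0$. It then holds in $\Omega$ by analytic continuation, and at $k=0$ by continuity.

Finally,
$$Z=-\Pi_{\tilde V}(k)^{-1}\big(\Phi_k*A_\alpha(k^2)U\big).$$
Thus $\|Z\|_{H^1(D)}\leq C\|\alpha\|_2\|\iota\|_{W^{2,p}}$, and $Z$ differs in $H^1(D)$ from its value at $k=0$ by at most $C|k|\|\alpha\|_2\|\iota\|_{W^{2,p}}$. The functions $U,\Psi$ differ from their values at $k=0$ by $O(|k|)$ in $W^{2,p}(D)$. The remaining assertions follow from (\ref{jet}), as in Lemma \ref{lem:res}.
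\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:convex}]
For a harmonic polynomial $H$ put $U^H=\Pi_V(0)^{-1}H$. By (\ref{inv0}), $U^H$ extends to the solution of $\nabla\cdot(a\nabla U)=0$ in $\R^d$ with $U-H\in\dot H^1$. Schauder's estimates bound it in $C^2(\overline D)$, uniformly in $V$.

\emph{Step 1. Given $V\in\cV$, $x_0\in\overline B$ and a unit vector $e$, there is a real homogeneous harmonic polynomial $H$ with $e\cdot\nabla U^H(x_0)\neq0$.}

Solve $\nabla\cdot(a\nabla u)=0$ in $B'=B(x_0;s)$ with boundary values $e\cdot(x-x_0)$. After rescaling to the unit ball the drift is $O(s)$, so $\nabla u(x_0)=e+O(s)$. Fix $s$ small, and let $D'$ be a ball concentric with $D$ and larger than $D$.

We use the Runge property (\cite{La}, \cite[Chapter 7]{AC}): for a positive Lipschitz coefficient $a$, every $H^1(B')$ solution of $\nabla\cdot(a\nabla u)=0$ is a limit in $L^2(B')$ of $H^1(D')$ solutions. Together with interior estimates, it gives a real solution $u$ in $D'$ with $e\cdot\nabla u(x_0)\neq0$.

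The function $u+\Phi_0*A_{a-1}(0)u$ is harmonic in $D'$. It is therefore a sum of homogeneous harmonic polynomials, convergent in $C^2(\overline D)$. Applying $\Pi_V(0)^{-1}$ term by term proves the claim.

The quantity $e\cdot\nabla U^H(x_0)$ is continuous in $(V,x_0,e)$. By compactness there are $H_1,\dots,H_n$ such that, with $U_j=U^{H_j}$,
\begin{equation}\label{gram}
\mathsf S:=\sum_{j=1}^n\nabla U_j\otimes\nabla U_j\geq c\,\mathrm{Id}\quad\text{on }\overline B,\qquad\forall V\in\cV .
\end{equation}

\emph{Step 2. The remainder is a sum of energies.}

Take $\chi\in C_0^\infty(D)$ equal to $1$ near $\overline B$, and let $g_j=-\Delta(\chi H_j)$. Then $g_j=0$ on $\overline B$ and $\Phi_0*(ag_j)=\chi H_j$. Since $\Pi_V(0)$ fixes $(1-\chi)H_j$, the corresponding function $\Psi$ coincides with $U_j$ near $\overline B$. The difference $Z_j=\tilde U_j-U_j\in\dot H^1$ solves
$$-\nabla\cdot(\tilde a\nabla Z_j)=\nabla\cdot(\alpha\nabla U_j).$$
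By (\ref{jet}),
\begin{equation}\label{energy}
r_{F_*}(V,\tilde V)=-\sum_j\int\alpha\nabla U_j\cdot\nabla Z_j=\sum_j\int\tilde a|\nabla Z_j|^2\geq c\sum_j\|\nabla\cdot(\alpha\nabla U_j)\|_{H^{-1}}^2 .
\end{equation}

\emph{Step 3. Coercivity.}

Put $\gamma=\alpha/a$. Then $\nabla\cdot(\alpha\nabla U_j)=a\nabla U_j\cdot\nabla\gamma$, and so
$$\nabla\gamma=\sum_j\big(a^{-1}\mathsf S^{-1}\nabla U_j\big)\,\nabla\cdot(\alpha\nabla U_j).$$
All terms are supported in $\overline B$. By (\ref{gram}), the vector coefficients extend from $\overline B$ to uniformly bounded and uniformly Lipschitz functions on $\R^d$, and these multiply $H^{-1}$. So (\ref{energy}) gives $r_{F_*}\geq c\|\nabla\gamma\|_{H^{-1}}^2$.

Splitting the Fourier transform at frequency $s$, we obtain
$$\|\gamma\|_2^2\leq Cs^d\|\gamma\|_1^2+(1+s^{-2})\|\nabla\gamma\|_{H^{-1}}^2 .$$
As $\|\gamma\|_1\leq C\|\gamma\|_2$, a small $s$ yields $\|\alpha\|_2\leq C\|\nabla\gamma\|_{H^{-1}}$.
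\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:dense}]
For fixed $\psi$, the operator $\int\psi\cT\,dt$ depends continuously on $\rho_0\in L^2\cap L^p$, by Lemma \ref{lem:res} and (\ref{dunford}). On $\mathcal P$, convergence in $L^p$ implies convergence in $L^2$. Hence $\cU_\delta$ is open.

For $\kappa>0$ put $k_j=\kappa(-1+\ii(j+1))$ and
$$\iota_j(x)=\int_{|\omega|=1}e^{k_jx\cdot\omega}H_j(\omega)\,d\omega,\qquad j=0,\dots,n .$$
Let $\nu_j$ be the degree of $H_j$, and expand the exponential. The terms of degree less than $\nu_j$ vanish by orthogonality, and the term of degree $\nu_j$ is a positive multiple of $k_j^{\nu_j}H_j(x)$. Thus suitable complex multiples of $\iota_j$ tend to $H_j$ in $W^{2,p}(D)$ as $\kappa\to0$. By Lemma \ref{lem:cont} we can fix $\kappa$ such that, for every $j$, $k_j\in\Omega$ and some multiple of $\cN(k_j,\iota_j)$ is at distance less than $\delta$ from $\cN(0,H_j)$.

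Define the tail
$$\tau(y)=\eta(|y|)\,|y|^{-(d-1)/2}e^{-\kappa|y|}\Big(C_0+\sum_{l=0}^n\cos\big((l+1)\kappa|y|\big)H_l(y/|y|)\Big).$$
Here $\eta\geq0$ is smooth, vanishes on $[0,R+R_0+3]$ and equals $1$ near infinity. The constant $C_0$ is so large that $\tau\geq0$.

Let $\varphi_0\in\mathcal P$ have compact support, let $\eps>0$, and let $\rho_0$ be $\varphi_0+\eps\tau$ divided by its integral. Such densities are dense in $\mathcal P$, and they belong to $H^2\cap W^{2,p}$ if $\varphi_0$ is smooth. It suffices to prove that $\cN(k_j,\iota_j)\in\cZ(\rho_0)$ for every $j$.

The large argument expansion of $K_\nu$ gives
$$\Phi_k(x-y)=c_d\,k^{(d-3)/2}|y|^{-(d-1)/2}e^{-k|y|+kx\cdot y/|y|}\big(1+O(|y|^{-1})\big),\qquad c_d>0,$$
uniformly for bounded $x$ and for $k$ in compact subsets of $\Omega$. Hence $\iota(k)=\Phi_k*\rho_0$ is holomorphic, with values in $W^{2,p}(D)$, on the connected set $\Omega'=\Omega\cap\{\operatorname{Re}k>-\kappa\}$.

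Take $k=k_j+s$ with $s\downarrow0$, and compute $\Phi_k*\tau$ in polar coordinates. The powers of $r=|y|$ cancel. The radial integrals are
$$\int\eta(r)e^{-(s+\ii(j+1)\kappa)r}\cos((l+1)\kappa r)\,dr,$$
together with the same integral without the cosine. The one with $l=j$ is $1/(2s)+O(1)$, and the others are $O(1)$. The error term contributes $O(\log(1/s))$. Therefore
$$s\,(\Phi_{k_j+s}*\tau)\longrightarrow\tfrac12c_dk_j^{(d-3)/2}\iota_j$$
uniformly on $B(0;R+R_0+2)$. On this ball $\Phi_k*\tau$ solves $(k^2-\Delta)u=0$, so the convergence holds in $W^{2,p}(D)$. Since $\Phi_k*\varphi_0$ stays bounded, $s\,\iota(k_j+s)$ tends to a nonzero multiple of $\iota_j$.

Now let $\Lambda$ vanish on $\cZ(\rho_0)$. By Lemmas \ref{lem:span} and \ref{lem:cont}, $k^2\Lambda\cN(k,\iota(k))$ coincides with a polynomial in $k^2$ for $\operatorname{Re}k>0$, and hence on $\Omega'$. Taking $k=k_j+s$, multiplying by $s$ and letting $s\downarrow0$, we get $\Lambda\cN(k_j,\iota_j)=0$. The Hahn-Banach theorem completes the proof.
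\end{proof}

\section{Relationship between problems $\bf(P)$ and $\bf(\tilde P_h)$}

We call $\zeta\in\cM$ bang-bang if $\zeta(x)\in\{0,M_0\}$ almost everywhere.

\begin{theorem}\label{thm:euler}
Let $\beta(r)=r$, $b\equiv1$, $\rho_0\in\cU$ and $\zeta^*\in\cM$. There are a function $G$ satisfying (H4) and (\ref{growth}), and an integer $N_0$, with the following property. For every $h=T/N$ with $N\geq N_0$, problem $(\tilde P_h)$ has a unique optimal control $\zeta_h$, and $\zeta_h$ is bang-bang. Moreover, $\zeta_h\to\zeta^*$ weakly* and
\begin{equation}\label{defect}
\lim_{h\to0}\|\zeta_h-\zeta^*\|_2^2=\int\zeta^*(M_0-\zeta^*)\,dx .
\end{equation}
\end{theorem}

\begin{remark}
The right side of (\ref{defect}) is the largest limit possible for a sequence in $\cM$ that converges weakly* to $\zeta^*$. Unless $\zeta^*$ is bang-bang, no subsequence of $\zeta_h$ converges strongly. If $\zeta^*=M_0/2$ on $B(0;R_0)$, then $|\zeta_h-\zeta^*|=M_0/2$ almost everywhere on this ball, for all $N\geq N_0$. Thus the weak* topology in \cite[Theorem 6.1]{A1} cannot be replaced by that of $L^2$, and the penalty in \cite[Theorem 5.3]{A1} cannot be omitted.
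\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:euler}]
We keep the notation of the proof of Theorem \ref{thm:lin}.

\emph{Step 1. A sufficient condition.}
Let $F\in\cY$ be real. If $\zeta$ minimizes $\theta\mapsto F(V_\theta)$ on $\cM$ and $V=V_\zeta$, then
\begin{equation}\label{vi}
\int_BaF'_V\,(V_\theta-V)\,dx\leq0,\qquad\forall\theta\in\cM .
\end{equation}
Conversely, there is $c_1>0$ such that (\ref{vi}), together with $\mu(F)\geq c_0$ and $\|aF'_V\|_\infty\leq c_1$, makes $\zeta$ the unique minimizer. Indeed, by (\ref{aW}),
$$F(V_\theta)-F(V)\geq(c\,c_0-Cc_1)\|V_\theta-V\|_2^2 .$$

\emph{Step 2. A Baire space of costs.}
Let $G^0$ be as in (\ref{G0}), and put
$$\cB=\{G\in\mathcal C;\ F[G]'_{V^*}=0,\ \|G-G^0\|_{\mathcal C}<\eps_1\}.$$
We take $\eps_1$ so small that $\|F[G]-F[G^0]\|\leq\min\{c_0,e^{-M_1}c_1/2\}$ on $\cB$. The set $\cB$ is open in a closed subspace of $\mathcal C$, so it is a Baire space. Put $C_1=\sup_{G\in\cB}\|G\|_\infty$. For every $G\in\cB$, the cost $G+C_1G_\ell$ satisfies (H4) and (\ref{growth}).

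Testing (\ref{euler}) with $\vartheta_\ell$ and summing by parts gives
$$\iint G_\ell\rho_h^V=\Big(T-\frac h2\Big)\int\vartheta_\ell\rho_0+\frac h2\int\vartheta_\ell\rho_h^V(T).$$
Up to a constant, the discrete cost associated with $G+C_1G_\ell$ is therefore
$$F_h[G]=\int\cT_h(t)G(t)\,dt+\frac{C_1h}2\,\cT_h(T)\vartheta_\ell .$$
By Lemma \ref{lem:time}, $\|F_h[G]-F[G]\|\to0$ uniformly on $\cB$.

Let $\zeta_h$ be a minimizer of $\theta\mapsto F_h[G](V_\theta)$, which exists by compactness. Put $V_h=V_{\zeta_h}$ and $a_h=e^{-V_h}$. Then
$$c\|V_h-V^*\|_2^2\leq F[G](V_h)-F[G](V^*)\leq C\|F_h[G]-F[G]\| .$$
So $V_h\to V^*$ in $\cV$, uniformly in $G$. Consequently $\zeta_h\to\zeta^*$ weakly* and $F[G^0]'_{V_h}\to0$ in $X$. We can thus fix $N_0$ such that, for all $N\geq N_0$ and $G\in\cB$,
$$\mu(F_h[G])\geq c_0,\qquad\|a_hF_h[G]'_{V_h}\|_\infty\leq c_1 .$$
By (\ref{Theta}) we may also require that the operators
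$$\Theta_V^hf=\Big(\int\psi_0\cT_h\,dt\;Ef\Big)'_V$$
satisfy $\|\Theta_V^h-\mathrm{Id}\|\leq1/2$ for all $V$. By Step 1, the minimizer $\zeta_h=\zeta_h(G)$ is unique. By compactness, it is then a weak* continuous function of $G\in\cB$.

\emph{Step 3. For fixed $N\geq N_0$, the costs with bang-bang $\zeta_h(G)$ are dense in $\cB$.}
Let $G\in\cB$ and $S=a_hF_h[G]'_{V_h}$. Put $\Xi(x)=\int_B\mathcal G_R(x'-x)S(x')\,dx'$. Condition (\ref{vi}) reads $\int\Xi(\theta-\zeta_h)\leq0$ for all $\theta\in\cM$. So $\Xi=0$ almost everywhere on $\{0<\zeta_h<M_0\}$.

Choose bang-bang controls $\zeta^l$ that agree with $\zeta_h$ outside this set and converge weakly* to $\zeta_h$. It suffices to preserve the integral over each cube of finer and finer grids. Then
\begin{equation}\label{vil}
\int\Xi(\theta-\zeta^l)\,dx\leq0,\qquad\forall\theta\in\cM .
\end{equation}
Put $V^l=V_{\zeta^l}$, $a^l=e^{-V^l}$ and
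$$f_l=(\Theta_{V^l}^h)^{-1}\big(S/a^l-F_h[G]'_{V^l}\big).$$
Since $V^l\to V_h$, we have $f_l\to0$ in $X$. By construction, $a^lF_h[G+\psi_0Ef_l]'_{V^l}=S$.

We now restore the constraint that defines $\cB$, by a correction that the scheme does not see. Let $J'\subset J$ be an open interval containing no grid point. By Lemma \ref{lem:span} there is a real $\psi_*\in C_0^\infty(J')$ with
$$\int\psi_*\,dt=0,\qquad\Big\|\int\psi_*\cT\,dt-\cN(0,1)\Big\|<\delta .$$
As in (\ref{Theta}), the map $f\mapsto F[\psi_*Ef]'_{V^*}$ is invertible. Hence there are $\tilde f_l\to0$ such that
$$G^l=G+\psi_0Ef_l+\psi_*E\tilde f_l$$
satisfies $F[G^l]'_{V^*}=0$. Then $G^l\to G$, and $G^l\in\cB$ for large $l$.

As $\cT_h$ is constant on $J'$, we have $\int\psi_*\cT_h\,dt=0$. So we still have $a^lF_h[G^l]'_{V^l}=S$. By (\ref{vil}) and Step 1, $\zeta_h(G^l)=\zeta^l$.

\emph{Step 4. Conclusion.}
The functional $\zeta\mapsto\int\zeta(M_0-\zeta)$ is weak* upper semicontinuous on $\cM$. By Steps 2 and 3, the sets
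$$\Big\{G\in\cB;\ \int\zeta_h(G)(M_0-\zeta_h(G))\,dx<\frac1j\Big\},\qquad N\geq N_0,\quad j\geq1,$$
are open and dense. By Baire's theorem they have a common element $G$, and $G+C_1G_\ell$ is the required cost. Finally, (\ref{defect}) follows from $\zeta_h^2=M_0\zeta_h$ and the weak* convergence.
\end{proof}

\section{Universal initial densities for the nonlinear equation}

\begin{theorem}\label{thm:nl}
Assume (H1), (H2), $\beta\in C^3(\R)$, $b\in C^2(\R)$ and $b(0)>0$. Put $\mathcal H=H^2(\R^d)\cap W^{2,p}(\R^d)$. There are $\varphi\in\mathcal P\cap\mathcal H$ and $\eps_0>0$ such that every $\rho_0\in\mathcal P\cap\mathcal H$ with
\begin{equation}\label{dilute}
\|\eps^{-1}\rho_0-\varphi\|_{\mathcal H}<\eps\qquad\text{for some }\eps\in(0,\eps_0)
\end{equation}
is universal. These densities form a nonempty open subset of $\mathcal P\cap\mathcal H$.
\end{theorem}

\begin{proof}
After rescaling time and multiplying the kernel by $b(0)/\beta'(0)$, we may assume $\beta'(0)=b(0)=1$. We define $\cV$ and $\cU$ for the new kernel, and take $\varphi\in\cU\cap\mathcal H$ (Lemma \ref{lem:dense}). Condition (\ref{dilute}) is open. It is satisfied by $\eps\varphi+(1-\eps)\ell^{-d}\varphi(\cdot/\ell)$ for large $\ell$.

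Below, $\rho$ and all quantities with superscript $0$ refer to the linear equation with initial density $\varphi$. Constants do not depend on $\eps$, $\rho_0$, $V$ or $\tilde V$. We use the $L^q$ and Schauder estimates for the parabolic Cauchy problem \cite[Chapter IV]{LSU}.

\emph{Step 1. The states.}
Put $\beta_\eps(s)=\beta(\eps s)/\eps$ and $b_\eps^*(s)=sb(\eps s)$. On bounded intervals these functions differ from the identity by $O(\eps)$, in $C^3$ and in $C^2$ respectively. Consider
\begin{equation}\label{scaled}
\partial_t\sigma=\Delta\beta_\eps(\sigma)+\nabla\cdot(b_\eps^*(\sigma)\nabla V),\qquad\sigma(0)=\rho_0/\eps .
\end{equation}
Let $\mathcal W$ be the space of functions whose time derivative and space derivatives of order at most two belong to $(L^2\cap L^p)((0,T)\times\R^d)$. As $p>d+2$, the norm of $\mathcal W$ controls $\|\sigma\|_\infty$, $\|\nabla\sigma\|_\infty$ and the parabolic H\"older norm $C^{1/4,1/2}$ of $\sigma$. It also controls $\nabla\sigma$ in $L^p(0,T;C^{1/2})$.

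The linear solution $\rho$ is bounded in $\mathcal W$, uniformly in $V$. On bounded subsets of $\mathcal W$, the map
$$\sigma\mapsto\Delta(\beta_\eps(\sigma)-\sigma)+\nabla\cdot\big((b_\eps^*(\sigma)-\sigma)\nabla V\big)\in L^2\cap L^p$$
has size and Lipschitz constant $O(\eps)$. The contraction principle gives a solution of (\ref{scaled}) with
\begin{equation}\label{close}
\|\sigma-\rho\|_{\mathcal W}\leq C\eps .
\end{equation}

The function $\eps\sigma$ is the mild solution of the nonlinear equation with potential $V$. Indeed, both are distributional solutions in $C([0,T];L^2)$. If $v$ is their difference, testing with $(1-\Delta)^{-1}v$ gives
$$\frac12\frac d{dt}\|v\|_{H^{-1}}^2\leq-\gamma_0\|v\|_2^2+C\|v\|_2\|v\|_{H^{-1}},$$
and so $v=0$.

\emph{Step 2. The difference of two states.}
Fix $V=V_{\zeta^*}$. Let $\tilde\sigma$ correspond to $\tilde V=V+W$, and put $z=\tilde\sigma-\sigma$. Define
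$$\bar\beta=\int_0^1\beta_\eps'(\sigma+sz)\,ds,\qquad\bar b=\int_0^1(b_\eps^*)'(\sigma+sz)\,ds,\qquad w=b_\eps^*(\sigma)/\bar\beta .$$
Then
\begin{equation}\label{z}
\partial_tz=\Delta(\bar\beta z)+\nabla\cdot\big(\bar bz\nabla\tilde V+b_\eps^*(\sigma)\nabla W\big),\qquad z(0)=0 .
\end{equation}
To remove the derivative from $W$, put $y=z+wW$. It satisfies $y(0)=w(0)W$ and
\begin{equation}\label{y}
\partial_ty=\nabla\cdot\Big(\nabla(\bar\beta y)+\bar by\nabla\tilde V-W\big[\bar bw\nabla\tilde V+\nabla b_\eps^*(\sigma)\big]\Big)+W\partial_tw .
\end{equation}
The linear counterpart $y^0$ satisfies the same equation with $\bar\beta=\bar b=1$ and with $\rho$ in place of $w$ and $b_\eps^*(\sigma)$.

By (\ref{close}), the functions
$$\bar\beta-1,\quad\nabla\bar\beta,\quad\bar b-1,\quad w-\rho,\quad\nabla(w-\rho),\quad\nabla(b_\eps^*(\sigma)-\rho)$$
are $O(\eps)$ in $L^\infty$, and $\partial_t(w-\rho)$ is $O(\eps)$ in $L^p$. Since $p\geq d$, the Sobolev inequality gives $\|Wu\|_{H^{-1}}\leq C\|W\|_2\|u\|_p$. The energy estimates for (\ref{y}) and for the equation of $y-y^0$ now give
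\begin{equation}\label{yest}
\|y\|_{L^2(0,T;H^1)}+\|z\|_{L^2((0,T)\times\R^d)}\leq C\|W\|_2,\qquad\|y-y^0\|_{L^2(0,T;H^1)}\leq C\eps\|W\|_2 .
\end{equation}

\emph{Step 3. The expansion of the cost.}
Let $G\in C^{1/4,1/2}([0,T]\times\R^d)$, with norm $\|G\|$. Abbreviate $\beta'=\beta_\eps'(\sigma)$ and $b'=(b_\eps^*)'(\sigma)$. Let $q$ be the bounded solution of
$$\partial_tq+\beta'\Delta q-b'\nabla V\cdot\nabla q=-G,\qquad q(T)=0 .$$
The coefficients differ from those of the linear case by $O(\eps)$ in $C^{1/4,1/2}$. So, in $C^{5/4,5/2}$, the norm of $q$ is at most $C\|G\|$ and that of $q-q^0$ is at most $C\eps\|G\|$.

Since $z\in C([0,T];L^1)$, we may test (\ref{z}) with $q$. We obtain
\begin{equation}\label{dual}
\iint Gz=\iint\big[(\bar\beta-\beta')z\Delta q-(\bar b-b')z\nabla\tilde V\cdot\nabla q\big]-\iint b'z\nabla W\cdot\nabla q-\iint b_\eps^*(\sigma)\nabla W\cdot\nabla q .
\end{equation}
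We examine the three integrals on the right.

As $|\bar\beta-\beta'|+|\bar b-b'|\leq C\eps|z|$, the first is $O(\eps\|G\|\|W\|_2^2)$.

In the second we substitute $z=y-wW$ and integrate by parts:
$$-\iint b'z\nabla W\cdot\nabla q=\iint W\,\nabla\cdot(b'y\nabla q)-\frac12\iint W^2\,\nabla\cdot(b'w\nabla q).$$
By (\ref{yest}), this is $O(\|G\|\|W\|_2^2)$, and it differs from its linear counterpart by $O(\eps\|G\|\|W\|_2^2)$.

The last term equals $\int_BS_GW$, where $S_G=\nabla\cdot\int_0^Tb_\eps^*(\sigma)\nabla q\,dt$.

Altogether,
\begin{equation}\label{stable}
\begin{gathered}
\iint Gz=\int_BS_GW+\mathcal Q_G(W),\qquad|\mathcal Q_G^0(W)|\leq C\|G\|\|W\|_2^2,\\
\|S_G-S_G^0\|_X\leq C\eps\|G\|,\qquad|\mathcal Q_G(W)-\mathcal Q_G^0(W)|\leq C\eps\|G\|\|W\|_2^2 .
\end{gathered}
\end{equation}
If moreover $G\in\mathcal C$, the uniqueness of the first order term shows that $S_G^0=-aF[G]'_V$.

\emph{Step 4. The choice of the cost.}
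Let $G^0$ be the cost in (\ref{G0}) for the initial density $\varphi$. Its norm in $C^{1/4,1/2}$ is bounded independently of $\zeta^*$. It satisfies $S_{G^0}^0=0$ and $\mathcal Q_{G^0}^0(W)\geq c\|W\|_2^2$.

By (\ref{Theta}) and (\ref{stable}), the map $f\mapsto S_{\psi_0Ef}$ is an $O(\eps)$ perturbation of $-a\Theta_V$. For small $\eps$ it has a uniformly bounded inverse. Hence there is $f$ with $\|f\|_X\leq C\eps$ such that $\hat G=G^0+\psi_0Ef$ satisfies $S_{\hat G}=0$. Then
$$(c-C\eps)\|W\|_2^2\leq\iint\hat Gz\leq C\|W\|_2^2 .$$
We fix $\eps_0$ so that $C\eps_0\leq c/2$. This choice does not depend on $\zeta^*$.

Finally, replace (\ref{null}) by $G_\ell=\vartheta_\ell-(T-t)\beta'\Delta\vartheta_\ell$. For large $\ell$ it satisfies (H4) and equals $1$ for $x\in D$. The corresponding $q$ is $(T-t)\vartheta_\ell$, whose gradient vanishes on $\overline B$. So (\ref{dual}) gives
$$\Big|\iint G_\ell z\Big|\leq C\ell^{-2}\|W\|_2^2 .$$
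For large $\ell$, the cost $G=\hat G+\|\hat G\|_\infty G_\ell$ satisfies (H4). It also satisfies (\ref{growth}), because $\rho^\zeta-\rho^{\zeta^*}=\eps z$ when $\tilde V=V_\zeta$.
\end{proof}

\section{Final comments}

\begin{remark}
For a universal $\rho_0$, every trajectory $\rho^{\zeta^*}$ is an exposed point of the convex hull of all trajectories. In particular, suppose that an input is drawn at random from $\cM$, once and for all, and that the averaged density equals $\rho^{\zeta^*}$ on $[0,T]$. Then (\ref{growth}) shows that the input equals $\zeta^*$ almost surely. No admissible input can imitate a nontrivial mixture of inputs.
\end{remark}

\begin{remark}
The set $\cU$ depends on the kernel and on the constraints only through the ball $B$ and the bound $M_1$. The lower bound in (\ref{growth}) was proved against all competitors in $\cV$, and not only against those of the form $\mathcal G_R*\zeta$.
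\end{remark}

Our costs depend on time and change with $\zeta^*$. They come from the Hahn-Banach theorem, and we have no estimate of the ratio $c/\|G\|_\infty$ in (\ref{growth}). The results therefore leave room for structure theorems under special assumptions, such as a time-independent running cost or a purely terminal cost. The density of the universal initial data and Theorem \ref{thm:euler} are proved only for the linear equation. We do not know whether they hold for general $\beta$ and $b$.

\begin{thebibliography}{99}
\bibitem{AC} G.S. Alberti, Y. Capdeboscq, \emph{Lectures on Elliptic Methods for Hybrid Inverse Problems}, Cours Sp\'ecialis\'es 25, Soci\'et\'e Math\'ematique de France, 2018.
\bibitem{A1} \c{S}.-L. Ani\c{t}a, Controlling a nonlinear Fokker-Planck equation via inputs with nonlocal action, arXiv:2207.10126. Statement numbers refer to the 2022 preprint.
\bibitem{A2} \c{S}.-L. Ani\c{t}a, Controlling a generalized Fokker-Planck equation via inputs with nonlocal action, \emph{Nonlinear Anal.} (2024).
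\bibitem{AD} \c{S}.-L. Ani\c{t}a, L. Di Persio, A nonlocal stochastic optimal control with elliptic-type smoothing, arXiv:2610.10029.
\bibitem{AT} M.S. Aronna, F. Tr\"oltzsch, First and second order optimality conditions for the control of Fokker-Planck equations, \emph{ESAIM Control Optim. Calc. Var.} 27 (2021), 15.
\bibitem{BU} G. Bal, G. Uhlmann, Reconstruction of coefficients in scalar second-order elliptic equations from knowledge of their solutions, \emph{Comm. Pure Appl. Math.} 66 (2013), 1629--1652.
\bibitem{BM} M. Boldrin, L. Montrucchio, On the indeterminacy of capital accumulation paths, \emph{J. Econom. Theory} 40 (1986), 26--39.
\bibitem{BMN} A. Bressan, M. Mazzola, K.T. Nguyen, The bang-bang theorem via Baire category. A dual approach, \emph{NoDEA Nonlinear Differential Equations Appl.} 23 (2016).
\bibitem{CM} J. C\'ea, K. Malanowski, An example of a max-min problem in partial differential equations, \emph{SIAM J. Control} 8 (1970), 305--316.
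\bibitem{CY} J. Cheng, M. Yamamoto, Identification of convection term in a parabolic equation with a single measurement, \emph{Nonlinear Anal.} 50 (2002), 163--171.
\bibitem{DZ} S. Dyatlov, M. Zworski, \emph{Mathematical Theory of Scattering Resonances}, American Mathematical Society, 2019.
\bibitem{FK} A. Feizmohammadi, K. Krupchyk, Inverse spectral problems with sparse data and applications to passive imaging on manifolds, arXiv:2507.22723.
\bibitem{Ka} R.E. Kalman, When is a linear control system optimal?, \emph{J. Basic Eng.} 86 (1964), 51--60.
\bibitem{KLLY} Y. Kian, Z. Li, Y. Liu, M. Yamamoto, The uniqueness of inverse problems for a fractional equation with a single measurement, \emph{Math. Ann.} 380 (2021), 1465--1495.
\bibitem{LSU} O.A. Ladyzhenskaya, V.A. Solonnikov, N.N. Ural'tseva, \emph{Linear and Quasilinear Equations of Parabolic Type}, American Mathematical Society, 1968.
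\bibitem{La} P.D. Lax, A stability theorem for solutions of abstract differential equations, and its application to the study of the local behavior of solutions of elliptic equations, \emph{Comm. Pure Appl. Math.} 9 (1956), 747--766.
\bibitem{Ma} I. Mazari, The bang-bang property in some parabolic bilinear optimal control problems via two-scale asymptotic expansions, \emph{J. Funct. Anal.} 284 (2023), 109855.
\end{thebibliography}

\end{document}
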